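# The Easiest Datasets Look Random: Limits of Universally Fast Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an efficient algorithm can build, for each dataset, a nearest neighbor index that is about as fast as the best index for that dataset. Assuming subexponential hardness of LPN or of LWE, we construct datasets of $n$ points in dimension $n^{o(1)}$ with two properties. First, a deterministic hashing index of near-linear size finds, for *every* query, all points of cosine similarity at least $\theta$ in time $n^{o(1)}$. Here $\theta>0$ is an arbitrary constant. Second, no polynomial-time algorithm can tell these datasets from uniformly random ones, the standard hard instance. Hence every index built in polynomial time is as slow on them as on random data. For hashing and tree indexes with short tests, learned or not, we determine the loss exactly: at every memory budget it is the full worst-case exponent. Under SETH we also prove a gap of $O(\log^2 n)$ against $n^{1-\varepsilon}$ for exact fixed-radius search with indexes of any kind.

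## 1 Introduction

### 1.1 Our results

Aumüller, Christiani, Pagh and Vesterli [7] ask for a nearest neighbor index that needs no tuning beyond a memory budget and a recall target, and that is

- *recall-robust*: no input makes it miss most of the neighbors, and
- *runtime-robust*: it stays sublinear on inputs where sublinear search is known to be possible.

Their index, PUFFINN, provably competes with the best parameter setting of an LSH forest over a *given* locality-sensitive hash (LSH) family. The choice of the family, and of the type of index, remains. Andoni and Beaglehole [3, Challenge 1.1] pose the general problem: adapt optimally to the dataset while keeping guarantees for all queries.

We show that this goal fails under standard assumptions, by essentially the largest possible margin.

1. We construct datasets that have a perfect LSH family of constant size, yet are computationally indistinguishable from uniformly random datasets (Section 3). This holds even for an observer who knows the distribution of the points exactly.
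2. We deduce that every index built in polynomial time, whether it uses hashing, graphs or anything else, performs on these datasets as it does on random ones (Section 4.1).
3. For filter trees, a model that covers LSH forests and data-dependent hashing, we find the exact price of efficient construction. On datasets whose best tree has near-linear size and query time $n^{o(1)}$, efficiently built trees cannot beat the *worst-case* trade-off of Andoni et al. [4] (Section 4.2).
4. Under SETH alone, every index with polynomial construction time needs query time $n^{1-\varepsilon}$ for exact fixed-radius search on some dataset where scanning $O(\log n)$ fixed points would do (Section 4.3).

For example, consider 2-approximate Hamming search with near-linear memory. Query time $n^{3/4+o(1)}$ is achievable on all datasets [4]. No efficiently built filter tree achieves $n^{0.74}$ on all those datasets that admit $n^{o(1)}$.

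Item 2 is a reduction: for unrestricted indexes it gives a lower bound only as far as random instances are hard. Items 3 and 4 are lower bounds. Some complexity assumption is unavoidable. For Boolean queries, the existence of a deterministic index with given polynomial size and query time is a $\Sigma_2$ statement, so the best one could be found efficiently if $\mathrm P=\mathrm{NP}$.

### 1.2 Related work

**Self-tuning and learned indexes.** The LSH forest [8] and its adaptive query algorithms [2, 7, 13] optimize within a fixed hash family. Data-dependent hashing [4, 5] gives the optimal worst-case exponents for hashing, with random data as the hardest case [4, 6]. Andoni and Beaglehole [3] optimize the hash functions for the dataset while keeping a worst-case bound. Khanna, Padaki and Waingarten [18] aim to compete with the best member of a class of partition trees on a sampled query distribution. We know of no earlier result that separates the best index for a dataset, measured over all queries, from every efficiently constructible one.

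**Conditional lower bounds.** SETH implies near-linear query time in the worst case [23, 25]. Section 4.3 modifies the reduction of Williams [25] so that the dataset has a fast index for all queries.

**Hidden structure.** The closest constructions are the pseudorandom codes of Christ and Gunn [12]. Their decoder handles errors chosen without knowledge of the key. Used as a dataset, such a code would be easy for random queries, but would carry no guarantee for every query. Christ et al. [11] handle arbitrary errors under a new conjecture on permuted codes. We reach all queries from LPN or LWE because our decoder only has to *exist*. It can therefore use the many short dependencies that a random matrix has by chance, which need not be planted or found efficiently. Related separations are known for robust classification [10, 14] and matrix–vector products [24].

**Decoding with preprocessing.** Lemma 7 follows Kopparty and Saraf [19], who reduce list decoding of unbiased codes to the Goldreich–Levin algorithm [15] by summing a few coordinates. Related ideas appear in [1, 20]. We prove the version we need, for real inputs and any prime field, with one short advice string for all inputs.

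## 2 Preliminaries

### 2.1 Problem Definition

For $x,y\in\mathbb C^d$ let $\langle x,y\rangle=\frac1d\sum_j x_j\overline{y_j}$, with norm $\|\cdot\|$. Points of $\{\pm1\}^d$ are then unit vectors, at Hamming distance $d(1-\langle x,y\rangle)/2$. Logarithms are to base 2.

**Definition 1.** A *dataset* is a sequence $S=(x_1,\dots,x_n)$ in $\{\pm1\}^d$. The *$\theta$-search problem* is to report, for a unit query $q\in\mathbb R^d$, every $i$ with $\langle q,x_i\rangle\ge\theta$.

A solution gives the exact $k$ nearest neighbors whenever the $k$th has similarity at least $\theta$.

An *index algorithm* is a pair of randomized algorithms, for construction and for queries, running in time $n^{O(1)}$. An *$\alpha$-planted query* is obtained by picking $i$ uniformly and flipping each coordinate of $x_i$ independently with probability $(1-\alpha)/2$. We write $\mathcal U_n$ for the uniform distribution on datasets.

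### 2.2 Locality-Sensitive Hashing

**Definition 2.** Functions $h_1,\dots,h_L$ on the unit sphere are *$\theta$-perfect* for $S$ if

- each $h_l$ takes $n$ distinct values on $x_1,\dots,x_n$, and
- for every unit $q$ and every $i$ with $\langle q,x_i\rangle\ge\theta$, some $h_l$ satisfies $h_l(q)=h_l(x_i)$.

With such a family, $L$ hash tables solve $\theta$-search with recall 1 and at most $L$ distance computations.

### 2.3 Hardness Assumptions

Let $p=p(m)$ be prime and let $\nu$ be a distribution on $\mathbb F_p$. Draw $G\in\mathbb F_p^{d\times m}$, $u\in\mathbb F_p^m$ and $b\in\mathbb F_p^d$ uniformly, and draw $e\sim\nu^d$. We call $(p,\nu)$ *$\gamma$-hard* if, for all large $m$ and all $d\le2^{m^\gamma}$, no circuit of size $2^{m^\gamma}$ distinguishes $(G,Gu+e)$ from $(G,b)$ with advantage $2^{-m^\gamma}$.

**Assumption 3.** For at least one of the following two choices, and for every constant $\eta\in(0,1/4)$, the pair $(p,\nu)$ is $\gamma$-hard for some $\gamma\in(1/2,1)$.

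- *LPN:* $p=2$ and $\nu$ is Bernoulli with mean $\eta$.
- *LWE:* $p$ is the least prime at least $m$, and $\nu$ is a centered normal variable of standard deviation $\eta p$, rounded and reduced modulo $p$.

LPN at this level of hardness is a common assumption [12, 26]. The best attack we know takes time $2^{O(m/\log m)}$ [9]. By Regev's reduction [22], the LWE version holds if approximating the shortest independent vectors problem within $\tilde O(m)$ in worst-case $m$-dimensional lattices needs quantum circuits of size $2^{m^{1/2+\Omega(1)}}$.

We use SETH in its randomized form: there is no $\delta>0$ such that, for all $k$, $k$-SAT on $N$ variables is solvable in randomized time $O(2^{(1-\delta)N})$.

## 3 Data Structure

This section constructs the datasets and their hidden index.

**Theorem 4.** Fix $\theta\in(0,1)$ and suppose Assumption 3 holds. There are $d=n^{o(1)}$ and an efficiently samplable distribution $\mathcal D_n$ on pairs $(G,S)$ with the following properties. Here $G$ describes an efficient sampler on $\{\pm1\}^d$, and $S$ consists of $n$ independent samples from it.

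(a) With probability $1-o(1)$, $S$ has a $\theta$-perfect family of $O(1)$ functions, each with description size and evaluation time $n^{o(1)}$. Consequently, a deterministic index of $O(n\log^3n)$ bits beyond $S$ solves $\theta$-search for every query in time $n^{o(1)}$.

(b) Circuits of size $n^{O(1)}$ have advantage $n^{-\omega(1)}$ in distinguishing $(G,S)$ from $(G,S')$, where $S'\sim\mathcal U_n$ is independent of $G$.

All three $n^{o(1)}$ bounds in (a), and $d$, are at most $2^{(\log n)^{1-\Omega(1)}}$.

### 3.1 Description

Constants may depend on $\theta$, and $n$ is large. Put $\omega=e^{2\pi\mathrm i/p}$.

**From field elements to bits.** Let $\mathrm{sq}$ be the 1-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. For $b\in\mathbb F_p$ let $\mathrm{bit}(b)=\mathrm{sq}((b+\xi)/p)$, with a fresh uniform $\xi\in[0,1)$. A uniform $b$ gives a uniform bit. For $p=2$ we have $\mathrm{bit}(b)=(-1)^b$.

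**Lemma 5.** There are constants $\eta\in(0,1/4)$ and $A\ge1$ such that the following holds for all large $m$. Some function $f(b)=\sum_{\sigma\in\mathbb F_p\setminus\{0\}}f_\sigma\omega^{\sigma b}$ with $\sum_\sigma|f_\sigma|\le A$ satisfies
$$\mathbb E\,|\mathrm{bit}(b+e)-f(b)|^2\le\theta^2/16$$
for uniform $b$ and independent $e\sim\nu$.

*Proof.* For LPN take $f(b)=(-1)^b$ and $\eta=\theta^2/64$.

For LWE let $F$ be a partial Fourier sum of $\mathrm{sq}$ with $L^2$ error at most $\theta/8$. It has no constant term, and its degree, coefficients and Lipschitz constant $\Lambda$ depend only on $\theta$. Put $f(b)=F(b/p)$. The point $(b+e+\xi)/p$ is uniform modulo 1. Its root mean square distance from $b/p$ is at most $\eta+2/p$. Hence the $L^2$ error of $f$ is at most $\theta/8+\Lambda(\eta+2/p)$. This is at most $\theta/4$ for small $\eta$ and large $m$. ∎

**The dataset.** Fix this $\eta$, take $\gamma$ from Assumption 3, and choose $\beta\in(1/\gamma,2)$. Set
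$$m=\lceil(\log n)^\beta\rceil,\qquad d=2^{\lceil\sqrt m\rceil},\qquad \tau=\frac{\theta}{2A},\qquad \varepsilon=d^{-1/3}.$$
Draw $G\in\mathbb F_p^{d\times m}$ uniformly, with rows $g_1,\dots,g_d$. For each $i$ independently, draw a uniform $u_i\in\mathbb F_p^m$ and $e_i\sim\nu^d$. Let
$$x_i=\mathrm{bit}(Gu_i+e_i),$$
applied coordinatewise. This defines $\mathcal D_n$.

For $u\in\mathbb F_p^m$ define the unit vector $\chi_u=(\omega^{g_j\cdot u})_{j\le d}$. The hash value of $x_i$ will be the line $\mathbb F_pu_i$. To hash a query, we list the $\chi_u$ that correlate with it.

**The advice.** Put
$$k=\left\lceil\frac{4\log(8p^{m+1})}{\log d}\right\rceil=O(\sqrt m\log p),\qquad\lambda=(\tau/2)^k,$$
and let $t$ be the least integer with $p^t\ge64(m+1)p^2/\lambda^2$.

For $J=(j_1,\dots,j_k)\in[d]^k$ write $g(J)=g_{j_1}+\dots+g_{j_k}$ and $q(J)=q_{j_1}\cdots q_{j_k}$. Let $\delta_1,\dots,\delta_m$ be the standard basis of $\mathbb F_p^m$, and let $\delta_0=0$. A random *table* is drawn in two steps.

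1. Choose uniform $r_0,\dots,r_t\in\mathbb F_p^m$, and put $a_z=r_0+\sum_{l=1}^tz_lr_l$ for $z\in\mathbb F_p^t$.
2. Independently for each $z$ and each $0\le s\le m$, store a uniformly random tuple $J_{z,s}$ with $g(J_{z,s})=a_z+\delta_s$.

We will see that such tuples exist. The advice consists of $G$ and $O(d\log d)$ tables. Finding the tuples is the only step of the construction that we cannot do in polynomial time.

**Query algorithm.** The hash functions are derived from Algorithm 1.

> **Algorithm 1:** Decode$(q)$
>
> 1. Let $\tilde q$ be $q$ with each coordinate rounded towards 0 to a multiple of $\tau/2$.
> 2. For each stored table and each $y\in\mathbb F_p^t$:
>    - For $0\le s\le m$, compute $A_s=p^{-t}\sum_z\tilde q(J_{z,s})\,\omega^{-z\cdot y}$.
>    - For $1\le s\le m$, let $u(s)$ be a value $v\in\mathbb F_p$ minimizing $|A_s-\omega^vA_0|$.
>    - Keep $u=(u(1),\dots,u(m))$ if $|\langle q,\chi_u\rangle|\ge3\tau/4$.
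> 3. Return the set of vectors kept.

### 3.2 Analysis

**Lemma 6.** With probability $1-o(1)$:

(i) $|\langle\chi_u,\chi_v\rangle|\le\varepsilon$ for all $u\ne v$;

(ii) $u_1,\dots,u_n$ are nonzero and span distinct lines;

(iii) $\|x_i-\sum_\sigma f_\sigma\chi_{\sigma u_i}\|\le\theta/2$ for all $i$;

(iv) $|\langle x_i,\chi_v\rangle|<\tau/2$ for all $i$ and all $v\notin\mathbb F_pu_i$.

*Proof.* Property (ii) fails with probability at most $n^2p^{1-m}=o(1)$, because $\beta>1$. Condition on vectors $u_i$ that satisfy it. Each remaining quantity, squared in the case of (iii), is an average of $d$ independent bounded terms.

In (i) the terms have mean zero. In (iii) they have mean at most $\theta^2/16$ by Lemma 5, since $g_j\cdot u_i$ is uniform. In (iv) they have mean zero, since $g_j\cdot v$ is uniform and independent of the $j$th coordinate of $x_i$.

By Hoeffding's inequality, each condition fails with probability $\exp(-\Omega(d^{1/3}))$. There are $2^{O(m\log m)}$ conditions and $d\ge2^{\sqrt m}$, so a union bound applies. ∎

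The next lemma gives the guarantee for all queries.

**Lemma 7.** Suppose $G$ satisfies (i). There is a choice of tables, depending only on $G$, such that for every unit $q\in\mathbb R^d$:

- Decode$(q)$ contains every $u$ with $|\langle q,\chi_u\rangle|\ge\tau$;
- it contains only vectors $u$ with $|\langle q,\chi_u\rangle|\ge\tau/2$, and at most $8/\tau^2$ of them.

The advice length and the running time are $2^{O(\sqrt m\log p)}$.

*Proof.* **Sums of $k$ rows are almost uniform.** For uniform $J\in[d]^k$ and any $a\in\mathbb F_p^m$, Fourier inversion gives
$$w(a):=p^m\Pr[g(J)=a]=\sum_v\omega^{-a\cdot v}\langle\chi_v,\chi_0\rangle^k.$$
By (i), $|w(a)-1|\le\zeta:=p^m\varepsilon^k$. For large $n$ we have $\varepsilon\le(\tau/2)d^{-1/4}$, so our choice of $k$ gives $\zeta\le\lambda/(8p)$. In particular, every $a$ is a sum of $k$ rows.

Now draw $a$ uniformly, and then draw $J$ uniformly subject to $g(J)=a$. Relative to the uniform distribution on tuples, $J$ has density $1/w(g(J))\in[1-2\zeta,1+2\zeta]$.

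Fix a rounded query $\tilde q$ and a vector $u$ with $|\langle\tilde q,\chi_u\rangle|\ge\tau/2$. Put $\mu=\langle\tilde q,\chi_u\rangle^k$, so $|\mu|\ge\lambda$. For a uniform tuple, $\tilde q(J)\omega^{-g(J)\cdot u}$ has mean $\mu$ and second moment $\|\tilde q\|^{2k}\le1$. For our distribution of $J$, therefore,
$$\left|\mathbb E\,\tilde q(J)\omega^{-g(J)\cdot u}-\mu\right|\le2\zeta\le\frac{\lambda}{4p},\qquad\mathbb E\,\tilde q(J)^2\le2.\tag{1}$$

**One table finds $u$ with probability at least $1/2$.** Let
$$B_s=p^{-t}\sum_z\tilde q(J_{z,s})\,\omega^{-(a_z+\delta_s)\cdot u}.$$
The $a_z$ are uniform and pairwise independent. So for fixed $s$, the summands are pairwise independent and each satisfies (1). By Chebyshev's inequality,
$$\Pr\left[|B_s-\mu|>\frac\lambda{2p}\right]\le\frac{32p^2}{\lambda^2p^t}\le\frac1{2(m+1)}.$$
With probability at least $1/2$, all the $B_s$ are thus within $\lambda/(2p)$ of $\mu$.

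In that event, consider the iteration with $y_l=r_l\cdot u$ for all $l$. It has $A_s=B_s\,\omega^{(r_0+\delta_s)\cdot u}$, and so
$$|A_s-\omega^vA_0|=|B_s\omega^{\delta_s\cdot u}-B_0\omega^v|.$$
This is at most $\lambda/p$ for $v=\delta_s\cdot u$. Distinct $p$th roots of unity are at distance at least $4/p$, so it is at least $3\lambda/p$ for every other $v$. This iteration therefore produces $u$.

**All queries at once.** There are at most $(4\sqrt d/\tau+1)^dp^m=2^{O(d\log d)}$ pairs $(\tilde q,u)$. By a union bound, some choice of $O(d\log d)$ tables succeeds for all of them.

If $|\langle q,\chi_u\rangle|\ge\tau$, then $|\langle\tilde q,\chi_u\rangle|\ge\tau/2$, because $\|q-\tilde q\|\le\tau/2$. Hence $u$ is produced and kept. The last test in Algorithm 1 excludes every $u$ of correlation below $\tau/2$.

**List size and cost.** Suppose $\ell$ vectors are kept. By (i), the Gram matrix of their $\chi_u$ has operator norm at most $1+\ell\varepsilon$. So $\ell\tau^2/4\le1+\ell\varepsilon$, and $\ell\le8/\tau^2$ once $\varepsilon\le\tau^2/8$.

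Time and advice length are polynomial in $d$ and $p^t$, both of which are $2^{O(\sqrt m\log p)}$. Every comparison above has slack, so $m^{O(1)}$ bits of precision suffice. ∎

*Proof of Theorem 4.* (a) Assume (i)–(iv). Let $K(q)$ be the sorted list of distinct lines spanned by the nonzero vectors in Decode$(q)$. For $1\le l\le L:=\lfloor8/\tau^2\rfloor$, let $h_l(q)$ be the $l$th entry of $K(q)$, counting cyclically. Let $h_l(q)=\bot$ if the list is empty.

Suppose $\langle q,x_i\rangle\ge\theta$. By (iii), $|\langle q,\sum_\sigma f_\sigma\chi_{\sigma u_i}\rangle|\ge\theta/2$. So some $\sigma\neq0$ has $|\langle q,\chi_{\sigma u_i}\rangle|\ge\theta/(2A)=\tau$. By Lemma 7, the line $\mathbb F_pu_i$ is in $K(q)$.

This applies in particular to $q=x_i$, and by (iv) no other line is in $K(x_i)$. Thus $h_l(x_i)=\mathbb F_pu_i$ for every $l$. Together with (ii), this shows that the family is $\theta$-perfect.

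The index stores the advice and the pairs $(\mathbb F_pu_i,i)$ in sorted order. Since $\beta<2$, it takes $O(nm\log p)=O(n\log^3n)$ bits, and $2^{O(\sqrt m\log p)}=2^{(\log n)^{1-\Omega(1)}}$. A query runs Algorithm 1 and then performs at most $L$ binary searches and $L$ distance computations.

(b) Replace the vectors $Gu_i+e_i$ by uniform vectors one at a time. A distinguisher with advantage $n^{-C}$ separates two consecutive hybrids with advantage $n^{-C-1}$. All the other points can be generated from $G$. We therefore obtain a circuit of size $n^{O(1)}$ that distinguishes $(G,Gu+e)$ from $(G,b)$ with that advantage. Since $\beta\gamma>1$, we have $2^{m^\gamma}=n^{\omega(1)}$, which contradicts Assumption 3. ∎

## 4 Comparison to Efficiently Built Indexes

In Sections 4.1 and 4.2 we fix $0<\theta<\alpha<1$. With probability $1-o(1)$, an $\alpha$-planted query has similarity $\alpha\pm o(1)$ to its source and $o(1)$ to every other point. Under $\mathcal U_n$ this follows from Hoeffding's inequality, as $d=\omega(\log n)$. The event can be tested efficiently, so it also holds under $\mathcal D_n$.

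The hidden index therefore answers these queries exactly. For any constant $c<1/(1-\alpha)$, the source is the only $c$-approximate nearest neighbor in Hamming distance. The same holds in Euclidean distance with $c^2$ in place of $c$.

### 4.1 Arbitrary Indexes

**Theorem 8.** Suppose Assumption 3 holds. Take any index algorithm, possibly given $G$, and any bounds $M(n)$ and $T(n)$. Consider the event that the index occupies at most $M$ bits and reports the source of an $\alpha$-planted query within $T$ steps. The probabilities of this event under $\mathcal D_n$ and $\mathcal U_n$ differ by $n^{-\omega(1)}$.

*Proof.* A polynomial-size circuit can build the index, draw the query, run it and test the event. Apply Theorem 4(b). ∎

Training data does not help, since the algorithm can generate further points and planted queries itself. For the same reason, no efficiently computable measure of dataset difficulty separates these datasets from random ones.

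An algorithm that matched the hidden index up to factors $n^{o(1)}$ would solve the random instance with memory $n^{1+o(1)}$ and query time $n^{o(1)}$. With construction time $n^{1+o(1)}$, it would also solve the light bulb problem in time $n^{1+o(1)}$. That problem asks for one $\alpha$-correlated pair among random vectors, and one would index a random half and query with the other half. For comparison, the algorithm of [17] for small constant $\alpha$ takes time $n^{4/3+o(1)}$ even with optimal matrix multiplication.

### 4.2 Hashing and Tree Indexes

**Definition 9.** A *filter tree* is a rooted binary tree in which each node $v$ has a region $R_v\subseteq\{\pm1\}^d$ and holds at most one data point. The region of the root is the whole cube, and the region of a child lies inside that of its parent. A query *visits* the nodes whose regions contain it and *finds* the points they hold. The *cost* of the tree is the expected number of nodes visited by a uniform query.

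A *filter tree algorithm* outputs such a tree in polynomial time. Its regions may depend arbitrarily on the input. They must have descriptions of $n^{o(1)}$ bits, from which membership can be decided in polynomial time.

The cost is at most the worst-case number of visited nodes. Storing hash tables as tries turns LSH forests and multi-probe LSH into filter trees, for any learned hash functions of size $n^{o(1)}$. The data-dependent trees of [4] fit the model. So does the index of Theorem 4, with $n\log^{O(1)}n$ nodes and cost $\log^{O(1)}n$.

**Theorem 10.** Suppose Assumption 3 holds, and let $\rho_q,\rho_u\ge0$ satisfy
$$\sqrt{\rho_q}+\alpha\sqrt{\rho_u}<\sqrt{1-\alpha^2}.\tag{2}$$
Run any filter tree algorithm on $(G,S)\sim\mathcal D_n$. With probability $1-o(1)$, the tree has more than $n^{1+\rho_u}$ nodes, or has cost more than $n^{\rho_q}$, or fails to find the source of an $\alpha$-planted query.

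*Proof.* Consider the following polynomial-time test. Build the tree and estimate its cost to within 1, with error probability $o(1)$, by sampling uniform queries. Accept if the tree has at most $n^{1+\rho_u}$ nodes, the estimate is at most $n^{\rho_q}+1$, and a planted query finds its source.

By Lemma 12 in Appendix A, the test accepts with probability $o(1)$ under $\mathcal U_n$. By Theorem 4(b), the same is true under $\mathcal D_n$. ∎

Letting $\alpha$ decrease to $1-1/c$ rules out, for $c$-approximate Hamming search, all exponents with
$$c\sqrt{\rho_q}+(c-1)\sqrt{\rho_u}<\sqrt{2c-1}.$$
Andoni et al. [4] attain every pair on the boundary on all datasets, up to factors $n^{o(1)}$ and with polynomial construction time. So the bound is tight for every $c$ and every memory budget. The same holds for Euclidean distance with $c^2$ in place of $c$.

Taking $\alpha$ small instead gives, for any polynomial memory budget and any constant $\delta>0$, a gap of $n^{o(1)}$ against $n^{1-\delta}$.

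### 4.3 Exact Search under SETH

In this subsection queries lie in $\{\pm1\}^d$. A point $x$ is *near* $q$ if their Hamming distance is less than $d/2$, that is, if $\langle q,x\rangle>0$. The task is to return a near point if there is one.

Call a dataset *trivial* if some $2d$ of its points include a near point for every query that has one. Scanning those points answers every query in time $O(d^2)$. As in the synthetic dataset of [7], the difficulty below comes from one relevant point hidden among many irrelevant ones.

**Theorem 11.** Assume SETH. For all $C\ge1$ and $\varepsilon\in(0,1)$ there is a $K$ such that no index algorithm achieves the following on all trivial datasets with $d\le K\log n$: construction time $n^C$, query time $n^{1-\varepsilon}$, and success probability $2/3$ for each query.

*Proof.* Suppose such an algorithm exists for every $K$. By the sparsification lemma [16], a $k$-CNF on $N$ variables reduces to $2^{\varepsilon N/(4C)}$ formulas with $M=O(N)$ clauses each. The hidden constant depends on $k$, $C$ and $\varepsilon$.

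Let $\varphi$ be one of these formulas, with tautological clauses removed. Split an assignment as $(a,b)$, where $b$ has $N'=\lfloor N/(2C)\rfloor$ variables. We may assume that no $b$ satisfies all clauses by itself, since this can be checked directly.

**Encoding.** Use $D$ variables with values $\pm1$, where $+1$ means true: the variables of $a$, one flag $s_j$ per clause, and $M+k$ *constant* variables. Let $d=2D$, with one pair of coordinates per variable.

For $v\in\{0,\pm1\}^D$, let $y(v)$ have the pair $(v_i,-v_i)$ where $v_i\neq0$, and $(1,1)$ elsewhere. A query with pairs $(z_i,-z_i)$ is near $y(v)$ exactly when $\sum_iz_iv_i>0$.

For a conjunction $T$ of $w\ge1$ literals, let $v_T$ carry the signs of its literals, the value $-1$ on $w-1$ constant variables, and $0$ elsewhere. If all constant variables are $+1$, the query is near $y(v_T)$ exactly when $T$ is true.

**Guard points.** The dataset contains three kinds of guards.

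1. The all-ones vector, the $D$ vectors obtained from it by negating one pair, and the negations of all these. A query is near none of them exactly when all its pairs have the form $(z_i,-z_i)$.
2. For each constant variable, the point $y(v)$ with $v=-1$ there and $0$ elsewhere. Avoiding these forces the constants to be $+1$.
3. For each clause $j$, the point $y(v_T)$ where $T$ says that $s_j$ is true and all $a$-literals of clause $j$ are false.

There are at most $3D+2<2d$ guards.

**Assignment points.** For each $b$ let $x_b=y(v_T)$, where $T$ is the conjunction of the flags of the clauses that $b$ does not satisfy. Call $b$ *good* if it extends to a satisfying assignment.

If a query is near $x_b$ and near no guard, its $a$-part satisfies all those clauses, so $b$ is good. Hence a dataset made of the guards and some points $x_b$, at most one of them good, is trivial.

Conversely, let $q_a$ encode $a$, with all constants $+1$ and with $s_j$ true exactly when $a$ satisfies clause $j$. Then $q_a$ is near no guard, and it is near $x_b$ exactly when $(a,b)$ satisfies $\varphi$.

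**The algorithm.** For each $\ell=0,\dots,N'+1$, keep every $x_b$ independently with probability $2^{-\ell}$. Add the guards, and pad with copies of a guard to $n=2^{N'+1}$ points. Then $d\le K\log n$ for a constant $K$. Build the index and run all queries $q_a$, stopping each computation at its promised time bound. Accept if a returned point gives a satisfying assignment.

Suppose there are $g\ge1$ good values of $b$. Some $\ell$ has $\pi:=g2^{-\ell}\in(\frac14,\frac12]$, and then exactly one good value is kept with probability at least $\pi(1-\pi)\ge\frac18$. In that case the dataset is trivial and we accept with probability at least $2/3$. We never accept an unsatisfiable formula, so constantly many repetitions decide $\varphi$.

The time per formula is
$$N^{O(1)}\left(n^C+2^{N-N'}n^{1-\varepsilon}\right)=N^{O(1)}2^{(1-\varepsilon/(2C))N}.$$
In total this solves $k$-SAT in time $N^{O(1)}2^{(1-\varepsilon/(4C))N}$ for every $k$, contradicting SETH. ∎

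### 4.4 Summary

The parameters of a given LSH forest can be tuned automatically [7]. Under Assumption 3 the hash family cannot, even when a perfect family of constant size exists. Guarantees of optimality on each dataset must therefore restrict the competing indexes or the data. Two questions remain open: whether Theorem 4 holds in polylogarithmic dimension under the same assumption, and whether Theorem 8 holds with worst-case data in place of random data.

## A Filter Trees on Random Data

The following unconditional lemma combines the hypercontractive argument of [4] with a union bound over short descriptions, as in [6].

**Lemma 12.** Assume (2), and run a filter tree algorithm on $S\sim\mathcal U_n$. The probability that the tree has at most $n^{1+\rho_u}$ nodes, has cost at most $n^{\rho_q}+2$, and finds the source of an $\alpha$-planted query is $o(1)$.

*Proof.* The infimum of $(\rho_q+y\rho_u)(1+\alpha^2/y)$ over $y>0$ is $(\sqrt{\rho_q}+\alpha\sqrt{\rho_u})^2$. By (2) we can therefore fix $y>0$ with
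$$\rho_q+y\rho_u<\frac{y(1-\alpha^2)}{y+\alpha^2}.\tag{3}$$
Put $P=1+y$ and $Q=1+y/\alpha^2$.

For a region $R$, let $\mu(R)$ be its uniform measure. Let $\pi_R(x)$ be the probability that a query planted at $x$ lies in $R$. Since $\alpha^2=(P-1)/(Q-1)$, the hypercontractive inequality [21] gives $\|\pi_R\|_Q\le\mu(R)^{1/P}$.

Call $x$ *special* for $R$ if $\pi_R(x)>n^{1/Q}\mu(R)^{1/P}$. By Markov's inequality, a uniform point is special with probability at most $1/n$. So at least $B$ data points are special for $R$ with probability at most $1/B!$. There are $2^{n^{o(1)}}$ possible regions. Hence, for some $B=n^{o(1)}$, with probability $1-o(1)$ no region has more than $B$ special data points.

Fix such a dataset, and a tree with $N$ nodes and cost $V$. For a node $v$, let $I_v$ consist of the index held by $v$ and the indices of the points special for a child of $v$. Then $|I_v|\le2B+1$.

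Suppose a query visits a node holding $x_i$. If $x_i$ is special for no node on the path from the root to that node, let $v$ be that node. Otherwise let $v$ be the parent of the first node on the path for which $x_i$ is special. This parent exists because no point is special for the root. In both cases the query visits $v$, we have $i\in I_v$, and $x_i$ is not special for $R_v$.

By a union bound and Hölder's inequality, a planted query thus finds its source with probability at most
$$\frac{2B+1}{n}\sum_vn^{1/Q}\mu(R_v)^{1/P}\le(2B+1)\,n^{1/Q-1}N^{1-1/P}V^{1/P}.$$
For $N\le n^{1+\rho_u}$ and $V\le n^{\rho_q}+2$, the exponent of $n$ on the right is at most
$$\frac1{1+y}\left(\rho_q+y\rho_u-\frac{y(1-\alpha^2)}{y+\alpha^2}\right)+o(1).$$
By (3) this is a negative constant plus $o(1)$. ∎
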